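# Relational Causal Discovery with Latent Confounders, Selection Bias and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning causal structure from relational data is difficult when variables are hidden, because conditional independence tests are local while the dependence created by hidden variables need not be. The RelFCI algorithm of Negro et al. (2025) addresses acyclic models with no selection bias and no dependencies between latent variables. It searches up to twice the hop threshold $h$ of the model. We show that $2h$ hops are not enough, and we give a sound and complete algorithm that removes all three restrictions, given a bound on the number $n$ of attribute classes. In the setting of RelFCI no such bound is needed. The algorithm uses the least possible hop threshold. For $d$-separation in abstract ground graphs without intersection variables, we determine the worst-case growth of this threshold: $\Theta(n)$ with latent variables alone, $\exp(\Theta(\sqrt{n\log n}))$ with selection bias, and $\exp(\Theta(n))$ with feedback. The exponential upper bound also holds with intersection variables.

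## 1 Introduction

Constraint-based causal discovery infers causal structure from conditional independence. In relational data, a variable is an attribute reached along a path of entities and relationships, and there are usually infinitely many such paths. An algorithm can test only finitely many of them. A completeness guarantee must therefore say how far the tests have to reach, and must show that no longer test would reveal anything new.

Negro et al. (2025) introduced latent variables into relational causal discovery. Their main result, Theorem 3, states that RelFCI returns a correct and maximally informative partial ancestral abstract ground graph (PAAGG), given perfect tests and a sufficient hop threshold. Their Proposition 2, their algorithm and their proof take $2h$ to be sufficient. They exclude dependencies between latent variables, and they leave selection bias and cycles as open problems.

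In this work we first show that, under their assumptions, adjacent variables can be $2dh$ hops apart, where $d$ is the length of the longest causal chain. We then give an algorithm, RelCE, that is sound and complete with arbitrary latent structure, selection bias and feedback (Theorem 1). It works under $d$- or $\sigma$-separation, with or without intersection variables. Our main technical results are upper and lower bounds on the hop threshold that complete discovery requires (Theorems 2 and 3). They show that latent variables, selection and feedback lead to three different rates of growth.

## 2 Related Work

Earlier work comes from causal discovery and from automata theory. For propositional data, FCI is sound and complete with latent and selection variables (Spirtes et al., 2000; Zhang, 2008). Mooij and Claassen (2020) extend it to cycles under the $\sigma$-separation of Forré and Mooij (2017). Hyttinen et al. (2013) obtain completeness by searching over all consistent models. Wang and Zhou (2026) show that complete orientation under background knowledge is NP-hard. Gerhardus et al. (2023) decide individual separation queries in infinite time series graphs.

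For relational data, Maier et al. (2013, 2014) introduce abstract ground graphs and the RCD algorithm. Lee and Honavar (2015) show that these graphs can miss independences that hold on all skeletons. Lee and Honavar (2016) give a complete algorithm under path semantics, and Ahsan et al. (2022, 2023) treat cycles. These discovery algorithms assume causal sufficiency. Negro et al. (2025) is the closest work to ours, and we know of no later completeness theorem for relational models with hidden variables.

Our proofs borrow several ideas. Candidate elimination is due to Mitchell (1982), and the use of monadic logic on tree-like graphs follows Muller and Schupp (1985). The exponential upper bound adapts arguments of Vardi (1989) and Kapoutsis (2005) for two-way automata. The acyclic bounds draw on districts and parametrizing sets (Richardson, 2003; Hu and Evans, 2020). Describing undirected connectivity by partial injections is in the spirit of Stallings (1983), and Panteleev (2014) reduces word lengths in semigroups to diameters of groups. Our lower bounds use prime cycles (Chrobak, 1986) and automata whose shortest rejected word is long (Ellul et al., 2005).

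## 3 Background

We follow the relational definitions of Maier et al. (2014).

### 3.1 Relational Causal Models

A *schema* has entity classes and relationship classes, together called item classes. Each relationship class joins two or more distinct entity classes, each with cardinality ONE or MANY. A *relational path* is an alternating sequence of incident item classes that never contains $[E,R,E]$, and contains $[R,E,R]$ only if $\mathrm{card}(R,E)=\text{MANY}$.

The paths starting at a *perspective* $B$ form a tree $T_B$ under the prefix order. We call its vertices *positions*. The *depth* of a position is its number of hops. Its *cone* consists of itself and its extensions.

A *model* places attributes on item classes and declares each to be observed, latent or a selection attribute. It has dependencies $W.X\to[I].Y$, where $W$ is a path of at most $h$ hops from the class $I$ of $Y$ to the class of $X$. Its *class graph* has an edge $X\to Y$ for each such dependency. The model is *acyclic* if this graph is. Its *height* is then the largest number of edges on a directed path of the class graph.

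### 3.2 Abstract Ground Graphs and Separation

The *plain abstract ground graph* $G_B$ has a node $P.X$, called a relational variable, for each position $P$ and each attribute $X$ of its last class. A dependency $W.X\to[I].Y$ gives an edge $P.X\to Q.Y$ whenever $W$ is the class sequence of a walk that climbs from $Q$ to a common prefix of $P$ and $Q$, the *pivot*, and then descends to $P$. This is the `extend` method. We do not truncate the graph. Distances between nodes are distances between their positions in $T_B$, so an edge spans at most $h$.

Two nodes $v,w$ *intersect* if they have the same attribute and neither position is a prefix of the other. The graph *with intersection variables* has an extra node $\{v,w\}$ for each such pair. This node inherits the parents and children that $v$ and $w$ have in $G_B$. No two intersection variables are adjacent.

A *test* $(x,y,Z)$ consists of two distinct observed relational variables and a finite set $Z$ of others, all from one perspective. Its *depth* is the largest depth of these variables. The *conditioned* nodes are those in $Z$, all selection nodes, and all intersection variables with a conditioned member.

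A walk is *$d$-open* if its colliders are conditioned and its other interior nodes are not. A *$\sigma$-open* walk may also have conditioned non-colliders, provided that each edge of the walk pointing out of such a node lies on a directed cycle. A test is *connected* if an open walk joins $x$ to $y$, and *separated* otherwise. With intersection variables, the walk may also start at an unconditioned one containing $x$, may end at an unconditioned one containing $y$, and may be trivial.

This gives four *semantics*. For acyclic models, $d$- and $\sigma$-separation coincide. Plain $d$-separation is exactly relational $d$-separation over all forest skeletons (Appendix A.4). Two models are *equivalent* if they agree on every test from every perspective.

We use the moralization criterion of Lauritzen et al. (1990) in the following form. Let $\mathrm{An}(V)$ be the set of ancestors of $V$, including $V$. Let $\Phi(V)$ be the undirected graph with vertices $v$ and $f_v$ for each $v\in\mathrm{An}(V)$, in which the *family vertex* $f_v$ is adjacent to $v$ and to the parents of $v$. We place $f_v$ at the position of $v$ and count it as unobserved.

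> **(M)** In a directed acyclic graph with selection nodes $S$, the test $(x,y,Z)$ is connected if and only if $\Phi(\{x,y\}\cup Z\cup S)$ has a path from $x$ to $y$ that avoids $Z\cup S$.

Each side is witnessed in a finite ancestral subgraph, so (M) applies to the plain graphs of acyclic models.

### 3.3 Assumptions for Relational Causal Discovery

- **Hop threshold.** The schema, the observed attributes and $h\ge1$ are known.
- **Faithfulness and perfect tests.** An oracle answers each test according to the abstract ground graph of the true model, in a known semantics. Selection conditions on attribute values and does not alter the skeleton.
- **Bounded hidden part.** The true model is equivalent to a member of a given finite class $\mathfrak M$, such as the class of all models with at most $n$ attributes.

The last assumption is automatic in the setting of Negro et al. (Lemma 1). It cannot be dropped in general (Section 5).

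## 4 Relational Causal Discovery with Hidden Variables and Feedback

We show why $2h$ hops do not suffice, define the target of discovery, and present the algorithm. Proofs not given here are in Appendix A.

### 4.1 The Threshold $2h$ Is Not Sufficient

**Counterexample.** Take the MANY-to-MANY schema USER–REACTS–POST. From the perspective USER, the tree of positions is a single ray, so there are no intersection variables.

Fix $d\ge1$. For $0\le i\le 2d$, let $x_i$ be a node at depth $ih$ with its own attribute. Let $x_d$ be latent and the others observed. Choose dependencies along the ray that produce
$$x_0\leftarrow x_1\leftarrow\cdots\leftarrow x_d\to\cdots\to x_{2d-1}\to x_{2d}.$$
Give each consecutive observed pair $x_i,x_{i+1}$ a new latent parent at depth $ih$. The model is acyclic and has height $d$. It has no selection and no dependency between latent attributes.

Every $x_i$ is an ancestor of $x_0$ or $x_{2d}$. In $\Phi(\{x_0,x_{2d}\})$, the latent nodes and the family vertices of the observed $x_i$ form a path from $x_0$ to $x_{2d}$ with unobserved interior. By (M), no test separates these two variables.

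For $d\ge2$ this contradicts Proposition 2 of Negro et al. RelFCI starts from dependencies of at most $2h$ hops and only deletes edges, so it misses this adjacency. The example is extremal for plain graphs of acyclic models without selection: nodes more than $2dh$ apart have no common ancestor, so the empty set separates them.

### 4.2 Partial Ancestral Abstract Ground Graphs

**Definition 1.** Let $\mathcal E$ be the set of members of $\mathfrak M$ equivalent to the true model. In the *maximally informative PAAGG*, two observed relational variables $x,y$ are adjacent if no test separates them. The mark at $x$ is

- a tail, if in every member of $\mathcal E$ the node $x$ is an ancestor of $y$ or of a selection node;
- an arrowhead, if this holds in no member of $\mathcal E$;
- a circle otherwise.

A dependency between observed attributes is *required* if it belongs to every member of $\mathcal E$, and *possible* if it belongs to some but not all.

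**Lemma 1.** *Given $d$, one can compute a number $N$ with the following property. Every acyclic model of height at most $d$ without selection has an equivalent submodel with at most $N$ attributes, the same dependencies between observed attributes, and the same ancestor relation between observed nodes.*

Under the assumptions of Negro et al., the height is at most twice the number of observed attributes, and submodels satisfy the same assumptions. Their whole model class, with any number of latent attributes, can therefore be replaced by a finite class without changing anything in Definition 1.

**Definition 2.** The *test threshold* $H(\mathfrak M)$ is the least $H\ge0$ such that any two inequivalent members of $\mathfrak M$ disagree on a test of depth at most $H$.

### 4.3 The RelCE Algorithm

To stop correctly, an algorithm must recognize that its remaining candidates agree on infinitely many tests. The next lemma makes this possible.

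**Lemma 2.** *In each of the four semantics, one can decide whether a test is separated in a given model, whether two variables are separated by some test, whether one node is an ancestor of another, and whether two models are equivalent. For inequivalent models, a distinguishing test of least depth can be computed.*

**Algorithm 1: Relational Candidate Elimination (RelCE)**

**Input:** a finite class $\mathfrak M$ and an oracle. **Output:** a set of models.

1. Set $\mathcal L\gets\mathfrak M$.
2. While $\mathcal L$ contains two inequivalent models:
   1. compute a test of least depth on which they disagree;
   2. ask the oracle this test;
   3. delete from $\mathcal L$ every model that gives the other answer.
3. Return $\mathcal L$.

### 4.4 Soundness and Completeness

**Theorem 1.** *Fix any of the four semantics and a finite class $\mathfrak M$, whose members may have dependencies between latent attributes, selection attributes and cycles. Under the assumptions of Section 3.3, RelCE halts after at most $|\mathfrak M|-1$ tests and returns $\mathcal E$.*

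*From its output one can compute the required and possible dependencies, and every adjacency and mark of the maximally informative PAAGG, for every perspective and at every depth.*

*Its tests have depth at most $H(\mathfrak M)$. No deterministic algorithm that returns $\mathcal E$ for all members of $\mathfrak M$ has a smaller depth bound.*

*Proof.* A member of $\mathcal E$ always agrees with the oracle, so it is never deleted. Each round deletes at least one model. At termination the remaining models are pairwise equivalent and include the nonempty set $\mathcal E$. Hence $\mathcal L=\mathcal E$. By Lemma 2, each condition of Definition 1 can be evaluated on each member of $\mathcal E$.

The depth bound follows from Definition 2. If $H<H(\mathfrak M)$, two inequivalent members agree on all tests of depth at most $H$. An algorithm confined to those tests gives the same output for both, so it is wrong on one of them. ∎

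## 5 Hop Thresholds

We now bound $H(\mathfrak M)$. Asymptotic constants depend only on $h$ and on the schema's item classes and cardinalities.

**Theorem 2.** *Let the members of $\mathfrak M$ have at most $n$ attributes. Under plain $d$-separation:*

*(a) If they are acyclic, have no selection and have height at most $d$, then $H(\mathfrak M)\le 6dh$.*

*(b) If they are acyclic, then $H(\mathfrak M)\le\exp(O(\sqrt{n\log n}))$.*

*(c) In all cases, $H(\mathfrak M)\le 2^{O(n)}$.*

*Bound (c) also holds for $d$-separation with intersection variables. For plain $\sigma$-separation, $H(\mathfrak M)\le2^{O(n^2)}$.*

The difficulty in (a) and (b) is that a connecting walk may have arbitrarily many colliders. We show that any disagreement between acyclic models already appears on one small cluster of variables and at most one distant variable. The distant variable is needed only under selection, and we bring it closer using a diameter bound for permutation groups.

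The reduction to a cluster does not use the tree structure, so it also applies to every ground graph.

**Corollary 1.** *Take two models as in Theorem 2(a) and any skeleton. If their ground graphs disagree on a $d$-separation statement about observed variables, they disagree on one whose variables are pairwise within $6dh$ hops in the skeleton.*

Each of the three rates is attained.

**Theorem 3.** *Under plain $d$- or $\sigma$-separation, there are pairs of inequivalent models over fixed schemas for which every distinguishing test has depth at least:*

*(a) $(d-1)h/2$, for any $d\ge2$ and $h\ge1$, where the models have height $d$, have at most $4d$ attributes, and satisfy the assumptions of Negro et al.;*

*(b) $\exp(\Omega(\sqrt{n\log n}))$, where $h=4$ and the models are acyclic with at most $n$ attributes;*

*(c) $2^{\Omega(n)}$, where $h=4$ and the models have at most $n$ attributes and no selection.*

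In (b) and (c), one model of the pair does not depend on $n$. No finite set of tests distinguishes it from all of its partners. Some bound on the hidden part is therefore necessary once selection or feedback is allowed.

## 6 Conclusion

We have given a sound and complete procedure for relational causal discovery with latent variables, selection bias and feedback, and have determined how far its tests must reach.

The guarantees concern an exact oracle for abstract ground graphs. RelCE searches over models, and we make no claim that it is fast. The matching bounds are for plain graphs under $d$-separation. With intersection variables we have an exponential upper bound under $d$-separation, and only a computable threshold under $\sigma$-separation. The exact rates in these two cases remain open, as does the exact rate for plain $\sigma$-separation with feedback.

## Appendix A: Proofs

### A.1 Finiteness and Decidability

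**Proof of Lemma 1.** Consider the collider-free walks in the class graph with observed ends and latent interior. Such a walk uses at most $2d$ dependencies. Its *pattern* records the two end attributes and the path and direction of each dependency, but not the names of the latent attributes. The number of possible patterns is finite and computable.

Keep all observed attributes, and keep the attributes and dependencies of one walk for each pattern that occurs. This retains every dependency between observed attributes.

Cut an open or directed walk of the abstract ground graph at its nodes with observed attributes. Latent nodes are never conditioned, so each piece is collider-free and follows a pattern. Renaming its latent attributes gives a piece with the same ends and directions in the submodel. Thus connections and ancestor relations survive, and a submodel creates no new ones. ∎

**Proof of Lemma 2.** For a finite alphabet $\Sigma$, the weak monadic second-order theory of $\Sigma^*$ with the successor functions $w\mapsto wa$ is decidable (Thatcher and Wright, 1968; Doner, 1970). This logic quantifies over words and finite sets of words. It defines the prefix order and every regular set.

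It also defines reachability under any definable relation on $\Sigma^*\times Q$, for finite $Q$. Indeed, $s$ reaches $t$ if and only if there is a finite $V\ni s$ such that every subset of $V$ that contains $s$ and is closed under steps within $V$ contains $t$.

Encode $P.X$ as the word $PX$. The nodes form a regular set. For a fixed dependency and a fixed place of the pivot on its path, an edge says that two nodes arise by appending two fixed words to a common position with a prescribed last class. So edges are definable. Intersection variables are definable pairs of words, and their edges are definable too.

A walk returns to a relational variable after at most two edges. Hence ancestry between relational variables is reachability under a definable relation on words. It follows that ancestry between arbitrary nodes is definable, as is the property that an edge lies on a directed cycle.

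Attach two bits to a word, recording whether the last edge of a walk points into the current node and whether it lies on a directed cycle. Extending an open walk to its next relational variable is then a definable step with parameter $Z$. Taking reachability, and allowing for an intersection variable at either end, gives a formula that says "$(x,y,Z)$ is connected".

Every question in the lemma is now a finite Boolean combination of sentences. A distinguishing test of least depth is found by enumeration, since there are finitely many tests of each depth. ∎

### A.2 The General Upper Bound

**Proof of Theorem 2(c) and its two variants.** We begin with $d$-separation.

*Tracing open walks.* Fix a model and a test. A token sits on a relational variable $v$ and remembers whether it arrived through an arrowhead. A step traverses an edge at $v$, subject to the rule for open walks. The token starts at $x$, as if it had arrived through a tail, and accepts at $y$.

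With intersection variables it has three further options:

- jump to a node $w$ that intersects $v$ and traverse an edge at $w$, subject to the rule at $\{v,w\}$;
- if it arrived through an arrowhead and some $w\in Z$ intersects $v$, leave along an edge pointing into $v$;
- if $v$ is unconditioned and intersects $y$, jump to $y$ and accept.

One more bit forbids two of these options in succession. Any other visit of an open walk to an intersection variable can be replaced by a visit to one of its members. So the token can accept exactly when the test is connected.

Break each step into moves within one position or across one edge of $T_B$. To traverse an edge, the token remembers the attribute it left, the dependency path and its progress. It chooses the new attribute on arrival. To jump, it climbs, crosses to a sibling and descends, remembering an attribute and $O(1)$ bits. There are $O(n)$ states per position. Each tree edge is crossed by $O(n)$ moves, determined by the classes at its ends.

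Let $j(P)$ be the set of attributes of members of $Z$ at positions incomparable with $P$. The moves within $P$ depend only on its last class, the test variables at $P$, and $j(P)$.

*Shortening a test.* Suppose some test is connected in $M$ and separated in $M'$. Choose one that minimizes the number of positions whose cone contains a test variable. Let $\omega$ be an accepting run for $M$ with no repeated state. Let $V$ be the set of states reachable from the start for $M'$.

The *signature* of a non-root position $P$ consists of:

- its last two classes and $j(P)$;
- the attributes of the members of $Z$ in its cone, and which of $x,y$ lie in its cone;
- the states of $V$ at $P$;
- the set of moves of $\omega$ that cross the tree edge above $P$.

There are $2^{O(n)}$ signatures. Suppose two positions on the path to a deepest test variable have the same signature, with $P'$ strictly below $P$. Replace the contents of the cone of $P$ by those of the cone of $P'$. The contents are the test variables, the states of $V$ and the moves of $\omega$.

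The result is a test, and the first two parts of the signature show that the sets $j(\cdot)$ remain correct. The new $V$ contains the start state, is closed under moves, and contains no accepting state. So the new test is separated in $M'$.

The new set of moves of $\omega$ is finite. It leaves the start state once, enters an accepting state once, and is balanced at every other state. It therefore contains an accepting run for $M$. This contradicts minimality, so the depth is $2^{O(n)}$.

*Plain $\sigma$-separation.* Let the token remember the entire dependency it is traversing, which needs $O(n^2)$ states per position. Its moves at a position now also depend on which edges there lie on directed cycles.

Add to the signature the last $h+2$ classes of $P$, or all of $P$ if it is shorter. Add also the ancestor relation among the nodes within distance $h$ of $P$, for both models. A directed cycle through an edge that meets the cone consists of edges that meet the cone and of outside stretches whose ends lie within $h$ of $P$. So positions with equal signatures have the same cyclic edges at corresponding places in their cones. The same replacement applies, and there are $2^{O(n^2)}$ signatures. ∎

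### A.3 Localizing a Disagreement

Let $G,G'$ be the plain graphs, from one perspective, of two acyclic models of height at most $d$. We may assume $d\ge1$. Put $\delta=dh$. In either graph, every ancestor of a node lies within distance $\delta$ of it.

The graphs share their observed nodes $O$. Their selection nodes are $S$ and $S'$, and primes always refer to $G'$. Put
$$C=O\cap\mathrm{An}'(S'),\qquad \bar U=(O\cap\mathrm{An}'(U))\cup C .$$
For a finite $U\subseteq O$, distinct $p,q\in U$ and a finite $F\subseteq C$, put
$$Z_F=\big((O\cap\mathrm{An}'(U))\cup F\big)\setminus\{p,q\}.$$

Call $(U,p,q)$ a *witness* if:

- **(W1)** $\Phi(U\cup C\cup S)$ has a walk $\gamma$ from $p$ to $q$ whose interior avoids $\bar U\cup S$;
- **(W2)** the test $(p,q,Z_F)$ is separated in $G'$ for some finite $F\subseteq C$.

**Lemma 3.** *If some test is connected in $G$ and separated in $G'$, there is a witness of one of two forms:*

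1. *$U$ has diameter at most $4\delta$;*
2. *$U=J\cup\{q\}$, where $J$ has diameter at most $2\delta$, and $\gamma$ lies in $\Phi(J\cup C\cup S)$ except for a final part within distance $\delta$ of $q$.*

*If $S=S'=\emptyset$, there is a witness of the first form.*

*Proof.* Let the test be $(x,y,Z)$, and let $A=\mathrm{An}'(\{x,y\}\cup Z\cup S')$. Call the components of $\Phi'(A)-(Z\cup S')$ *regions*. For $v\in A$, let $\mathrm{reg}(v)$ be the region of $f_v$. By (M), $\mathrm{reg}(x)\ne\mathrm{reg}(y)$.

Cut an open walk of $G$ from $x$ to $y$ at its visits to $(O\cap A)\setminus Z$. Some piece has ends $a,b$ with $\mathrm{reg}(a)\neq\mathrm{reg}(b)$. The colliders of this piece lie in $Z\cup S$. Its other interior nodes lie outside $(O\cap A)\cup S$.

List $a$, then the successive colliders that lie in $Z\setminus C$, then $b$. By deleting closed subwalks we may assume that the listed nodes are distinct. An *interval* is a nonempty set of consecutive members of this list.

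*Every pair $p,q$ in an interval $U$ satisfies (W1).* The subwalk from $p$ to $q$ has its colliders in $U\cup C\cup S$, and each of its nodes is an ancestor of a collider or an end. Replace every edge $s\to t$ by $s,f_t,t$. At every collider $t$, contract $f_t,t,f_t$ to $f_t$. Since $\bar U\subseteq O\cap A$, this gives $\gamma$.

If $U=J\cup\{q\}$, then every node up to the beginning of the maximal final directed path into $q$ is an ancestor of $J\cup C\cup S$. So $\gamma$ has the shape required in form 2.

*Tied intervals.* Call an interval *tied* if (W2) fails for all its pairs. Call it *narrow* if its diameter is at most $2\delta$, and *wide* otherwise. Call it *admissible* if its diameter is at most $4\delta$, or if it is a narrow interval extended by one element. Suppose, for a contradiction, that every admissible interval is tied.

A member of an interval $U$ is *terminal* if it is not in $C$ and is not a $G'$-ancestor of another member. It is an *anchor* if it is terminal or equals $a$ or $b$. If $U$ contains neither $a$ nor $b$, then $U$ is disjoint from $C$, and every member is a $G'$-ancestor of a terminal member. So every interval has an anchor.

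All anchors of a tied interval $U$ have the same region. To see this, take anchors $p\neq q$ and $F=Z\cap C$. By (M), $\Phi'(U\cup S')$ has a path from $p$ to $q$ that avoids $Z_F\cup S'$. Its interior avoids $Z\cup S'$, so it lies in one region. If $p$ is terminal, its only neighbour in $\Phi'(U\cup S')$ is $f_p$. If $p\in\{a,b\}$, then $p$ is not deleted and is adjacent to $f_p$. In both cases this region is $\mathrm{reg}(p)$, and likewise it is $\mathrm{reg}(q)$.

Write $\mathrm{reg}(U)$ for the common region of the anchors. We need two facts, in which $+$ denotes extension of an interval by a neighbouring element.

(F1) *If $U$ is wide and both $U$ and $U+v$ are admissible, they have the same region. The same holds for extension on the left.* It is enough to find a common anchor. This is immediate if $U$ contains $a$ or $b$. Otherwise, if no terminal member of $U$ stayed terminal, we would have $U\subseteq\mathrm{An}'(v)$, and $U$ would be narrow.

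(F2) *If $J$ is narrow and both $u+J$ and $J+v$ are wide, these two intervals have the same region.* If $u$ and $v$ each have a $G'$-ancestor in $J$, then $u+J+v$ has diameter at most $4\delta$, and we apply (F1) twice. Otherwise, by symmetry, suppose that $u$ has none. Every terminal member of $J$ then stays terminal in $u+J$. One of them also stays terminal in $J+v$, since otherwise $J+v\subseteq\mathrm{An}'(v)$ would be narrow. This is a common anchor.

*Sliding an interval from $a$ to $b$.* If the whole list is narrow, it is tied and $\mathrm{reg}(a)=\mathrm{reg}(b)$. Otherwise start from its shortest wide initial interval, whose region is $\mathrm{reg}(a)$. Repeat the following until the interval contains $b$.

Delete elements on the left as long as the interval stays wide. It now has the form $u+J$ with $J$ narrow. Extend $J$ on the right as long as $J$ stays narrow. If a next element $v$ remains, pass from $u+J$ to $J+v$.

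Every interval that occurs is wide and admissible. By (F1) and (F2), the region never changes. So again $\mathrm{reg}(a)=\mathrm{reg}(b)$, a contradiction.

*The witness.* Let $U$ be a shortest admissible interval that is not tied. If its diameter is at most $4\delta$, we have form 1. Otherwise $U=J\cup\{v\}$, where $J$ is narrow and tied.

No pair in $J$ satisfies (W2) for $U$. Indeed, given $F$, the path that (M) provides for $J$ and $F\cup(C\cap\mathrm{An}'(U))$ also serves for $U$ and $F$. So the pair satisfying (W2) includes $v$, and we have form 2 with $q=v$.

Finally, without selection, consecutive members of the list have a common ancestor in $G$. They are then at most $2\delta$ apart, and every admissible interval has diameter at most $4\delta$. ∎

We also need *re-rooting*. If a position $P$ ends in the class $B'$, deleting everything before that last class maps the cone of $P$ into $T_{B'}$. For a position at least $r$ hops below $P$, this map identifies its ball of radius $r$ with that of its image, preserving classes and the direction of the root.

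**Proof of Theorem 2(a) and Corollary 1.** Name the models so that some test is connected in $G$ and separated in $G'$. Take a witness of the first form. Since $C=\emptyset$, (M) shows that $(p,q,Z_\emptyset)$ distinguishes the models.

This test and both witness conditions are determined by the set $K$ of positions within $\delta$ of $U$. The diameter of $K$ is at most $6\delta$. Let $P$ be the longest common prefix of $K$. Then every member of $K$ is within $6\delta$ of $P$.

If $P$ is the root, we are done. Otherwise its parent is outside $K$, so $U$ lies at least $\delta$ below $P$. Re-rooting at $P$ preserves the witness and gives a test of depth at most $6\delta$.

Lemma 3 used only that the graphs are acyclic and that ancestors lie within distance $\delta$. It therefore applies to ground graphs with the skeleton distance, where the same test proves Corollary 1. ∎

### A.4 Selection Bias

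We keep the notation of A.3. Here $\delta=O(n)$.

**The covering skeleton.** Let $\tilde T$ be the tree-shaped skeleton, possibly infinite, in which each relationship item has one entity of each participating class. Each entity lies in one relationship of an incident class if the cardinality is ONE, and in four if it is MANY. Every relational path can be followed from every item of its first class. Every class-preserving isomorphism between two paths of $\tilde T$ extends to an automorphism.

Root $\tilde T$ at an item of class $B$, and project each item to the class sequence of its path from the root. This projection onto $T_B$ preserves depth, does not increase distances, and has finite fibres. Edges of the ground graph project to edges of $G_B$.

Conversely, an edge of $G_B$ lifts from any preimage of either end: climb to the pivot and then descend. If the descent begins with the class just left, the pivot is an entity with cardinality MANY, so it has another child of that class.

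Two consequences follow. First, $d$-open walks project from every forest skeleton and lift to a finite part of $\tilde T$. This proves the claim about forests in Section 3.2. Second, if the class graph has $X\to Y$, then every $X$-node has a $Y$-child. Hence $\mathrm{An}'(S')$, $C$ and $\mathrm{An}(C\cup S)$ each consist of all nodes of certain attributes.

**Uniform graphs.** A *uniform graph* is an undirected graph generated from paths of at most $h$ hops in the same way as $G_B$, with $O(n)$ *kinds* of vertices in place of attributes. Some kinds are *removable* and the others are *free*. For free vertices, write $u\approx v$ if they stay connected after the deletion of any finite set of removable vertices. This is an equivalence relation.

We use two uniform graphs:

- $\Psi^-=\Phi'(S')-S'$, whose removable vertices are those of $C$;
- $\Psi^+=\Phi(C\cup S)-(C\cup S)$, which has no removable vertices.

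After the next lemma, $\approx$ refers to $\Psi^-$ and $\sim$ refers to $\Psi^+$.

**Lemma 4.** *There is $\rho=O(n)$ such that the following hold for free vertices $u,v$ of a uniform graph. Let $I$ be the tree path between their positions.*

1. *Whether $u\approx v$ depends only on their kinds and on the class sequence of $I$.*
2. *If $u\approx v$, every position of $I$ is within $h$ of a vertex equivalent to $u$.*
3. *If no vertex is removable and $u\approx v$, they are joined by a path that stays within $\rho$ of $I$.*
4. *If $u,v$ have depth at most $r$ and are joined by a path with no removable vertex of depth at most $r+\rho$, then $u\approx v$.*

*Proof.* Define the same graph and relation on $\tilde T$. Then $u\approx v$ if and only if some lifts of $u$ and $v$ are equivalent. One direction is projection. For the other, take paths that avoid removable vertices up to greater and greater depths, and lift them from a fixed lift of $u$. One of the finitely many lifts of $v$ is reached infinitely often.

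(1) Call two lifts *aligned* if the tree path between them projects bijectively onto $I$. Suppose that two equivalent lifts are not aligned. They then lie below two children of the same class of some entity. That entity has a third child of this class.

For $i=1,2,3$, choose lifts $u_i,v_i$ below the $i$-th child, with $u_1,v_1$ aligned. Automorphisms of $\tilde T$ give $u_i\approx v_j$ whenever $i\ne j$. Hence
$$u_1\approx v_2\approx u_3\approx v_1 .$$
So $u\approx v$ if and only if aligned lifts are equivalent. By automorphisms, this depends only on the stated data, and in particular not on the perspective.

(2) Every path from $u$ to $v$ has a vertex within $h$ of a given position of $I$. There are finitely many such vertices. Delete an increasing sequence of finite sets that exhausts the removable vertices. Some one free vertex near the position lies on a connecting path for infinitely many of these sets, and it is equivalent to $u$.

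(3) and (4). A *branch* is a component of $\tilde T$ minus an edge, rooted at its end of that edge. There are $O(1)$ isomorphism types of branch. The *boundary* of a branch consists of its $O(n)$ free vertices at depth at most $h$ in the branch.

For $k\ge h$, let $E_k$ relate two boundary vertices if they are joined inside the branch by a path that

- for (3), uses only vertices of branch depth at most $k$;
- for (4), uses no removable vertex of branch depth at most $k$.

An edge of the branch that lies in no immediate sub-branch has both ends at depth at most $h$. So $E_{k+1}$ is obtained from the relations $E_k$ of the immediate sub-branches by a rule independent of $k$.

These equivalence relations are monotone in $k$, and involve $O(n)$ points over all branch types. They therefore all repeat at some $k_0=O(n)$, and are constant from then on. Put $\rho=k_0+1$.

For (3), take a path between aligned lifts. Replace each stretch inside a branch that hangs off their tree path by a stretch of branch depth at most $k_0$, and project.

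For (4), lift the given path. Each stretch inside a branch that hangs off the ball of radius $r$ about the root has $E_{k_0}$-related ends. It can thus be rerouted to avoid removable vertices to any depth. ∎

**Lemma 5.** *Let a directed multigraph have $s$ vertices. Suppose that each vertex $c$ carries a set $X_c$ of at most $m$ elements, where $m\ge2$, and each edge $c\to c'$ carries a partial injection from $X_c$ to $X_{c'}$. For every walk there is a walk with the same ends and of length at most $s^2\exp(O(\sqrt{m\log m}))$ whose composite map is a restriction of the original composite map.*

*Proof.* Restrictions compose, and a walk visits at most $s$ strongly connected components. So it is enough to prove the bound $s\exp(O(\sqrt{m\log m}))$ for a walk $\omega$ from $c$ to $c'$ in a strongly connected graph.

Let $Y_c\subseteq X_c$ consist of the elements on which every walk from $c$ is defined. Edges inject these sets into one another. By strong connectivity, the sets have equal size and the edges act as bijections between them. By injectivity, an element outside these sets is never mapped into one of them.

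Each such element is made undefined by some walk, and a shortest such walk has length at most $sm$. Remove these elements one at a time, and then walk to $c'$. This gives a walk $\kappa$ of length at most $sm^2+s$ whose domain is exactly $Y_c$.

Closed walks at $c'$ induce a permutation group on $Y_{c'}$. This group contains $\omega\kappa^{-1}=(\omega\lambda)(\kappa\lambda)^{-1}$, where $\lambda$ is any walk from $c'$ to $c$.

The group is generated by closed walks of length at most $2s$. To see this, fix shortest walks $\alpha_v$ from $c'$ to $v$ and $\beta_v$ from $v$ to $c'$. Every closed walk is a product of the permutations $\beta_w e\alpha_v$, for its edges $e:v\to w$, and of inverses of the permutations $\beta_v\alpha_v$.

In any permutation group of degree at most $m$, with any generating set, each element is a product of at most $\exp((1+o(1))\sqrt{m\ln m})$ generators and inverses (Babai and Seress, 1992). The same expression bounds the order of a permutation (Landau, 1903), so inverses can be replaced by powers. Hence $\omega\kappa^{-1}$ is induced by a closed walk of length $s\exp(O(\sqrt{m\log m}))$. Append it to $\kappa$. The composite is the restriction of $\omega$ to $Y_c$. ∎

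**Proof of Theorem 2(b).** Take a witness from Lemma 3. Let $K$ be the set of positions within $\delta$ of $U$, and let $\rho$ serve for both $\Psi^-$ and $\Psi^+$.

*Step 1: a finite form of (W2).* Let $\Gamma(U)$ have as vertices $p$, $q$ and the unobserved vertices of $\Phi'(U\cup S')-S'$ located in $K$. Its edges are those of $\Phi'(U\cup S')$ between these vertices, together with all pairs $u\approx v$.

If $p,q$ are connected in $\Gamma(U)$, then (W2) fails, by (M) and the definition of $\approx$.

Conversely, let $K$ have depth at most $r$, and let $F$ contain all nodes of $C$ of depth at most $r+\rho$. Suppose that $(p,q,Z_F)$ is connected in $G'$, and take the path given by (M). Each vertex of $\Phi'(U\cup S')$ outside $\Phi'(S')$ lies in $K$ together with its neighbours. The same holds for $p$ and $q$. So every stretch of the path outside $K$, with its two neighbouring vertices, lies in $\Psi^-$ and has free ends. These ends are equivalent by Lemma 4(4). Hence $p,q$ are connected in $\Gamma(U)$.

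Thus (W2) holds if and only if $p,q$ are disconnected in $\Gamma(U)$, and in that case every such $F$ gives a separated test.

*Step 2: a witness of diameter at most $D$ gives a distinguishing test of depth $O(D+n)$.* Put $r_1=D+\delta+2h+\rho$ and $r_2=r_1+\rho+h$. An *excursion* of $\gamma$ is a maximal stretch outside the ball of radius $r_1$ about $p$, together with its two neighbouring vertices.

An excursion stays farther than $r_1-h$ from $p$. It therefore avoids $K$ and lies in $\Psi^+$. The tree path between its ends lies in the ball and stays farther than $r_1-2h$ from $p$.

By Lemma 4(3), we can replace the excursion by a path in $\Psi^+$ whose distance from $p$ stays greater than $D+\delta$ and at most $r_1+\rho$. This path avoids $\bar U\cup S$. So we may assume that $\gamma$ lies within $r_1+\rho$ of $p$.

If $p$ has depth greater than $r_2$, re-root $r_2$ hops above it. This preserves $\gamma$, and it preserves $\Gamma(U)$ by Lemma 4(1). Now $K$ and $\gamma$ have depth at most $2r_2$.

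Let $F$ consist of the nodes of $C$ of depth at most $2r_2+\delta+\rho$. Then $\gamma$ lies in $\Phi(U\cup F\cup S)$, so $(p,q,Z_F)$ is connected in $G$. By Step 1, it is separated in $G'$.

*Step 3: isolating one long connection.* It remains to replace a witness of the second form by one of diameter $\exp(O(\sqrt{n\log n}))$. Define $r_1,r_2$ as above with $D=2\delta$. We may assume that $p$ and $q$ are more than $2r_2$ apart.

Let $u$ be the last vertex of $\gamma$ within $r_1$ of $p$. Let $v$ be the first later vertex within $r_1$ of $q$.

Up to $u$, the walk lies in $\Phi(J\cup C\cup S)$, so its excursions from the ball about $p$ lie in $\Psi^+$. The stretch from $u$ to $v$ avoids $K$, as do the later excursions from the ball about $q$. These also lie in $\Psi^+$.

Replace the excursions as in Step 2. We obtain a walk from $p$ to $u$ within $r_1+\rho$ of $p$, and a walk from $v$ to $q$ within $r_1+\rho$ of $q$. Moreover $u\sim v$, and the tree path from $u$ to $v$ stays farther than $r_1-2h$ from both $p$ and $q$.

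*Step 4: shortening that connection.* From the tree path between $p$ and $q$, remove its highest position and all positions within $r_2$ of an end. At most two vertical segments remain. Let one run from $P$ down to $P'$. Of the two balls of radius $r_2$ about $p$ and $q$, one lies in the cone of $P'$ and the other is disjoint from the cone of $P$.

Let the *type* of a position be its last $h+2$ classes, or the whole path if it is shorter. There are $O(1)$ types. By Lemma 4(1), the type determines the restrictions of $\approx$ and $\sim$ to the vertices within $h$ of the position. Each restriction has $O(n)$ classes, which we call *local classes*.

A step to a child gives a partial injection between local classes, by matching those that belong to the same global class. This map depends only on the type and on the child's last class. By Lemma 4(2), a global class that meets both balls is traced along the whole segment by these maps.

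Form a multigraph whose vertices are pairs consisting of a type and a local $\sim$-class. Its edges are the steps to children under which this class survives. Let each vertex carry the local $\approx$-classes of its type, and each edge their partial injection. The segment, together with the class of $u$, is a walk in this multigraph.

Apply Lemma 5 with $s,m=O(n)$. We get a downward path of length $\exp(O(\sqrt{n\log n}))$ from $P$ to a position $P''$ of the same type as $P'$. Move everything in the cone of $P'$ to the corresponding place in the cone of $P''$. This preserves the two balls and the two local walks of Step 3.

The new walk in the multigraph has the same ends as the old one, so $u\sim v$ still holds. The tree path from $u$ to $v$ is unchanged inside the two balls. Lemma 4(3) therefore joins $u$ to $v$ in $\Psi^+$ while avoiding the new $K$. So (W1) holds.

Edges of $\Gamma(U)$ inside either ball are unchanged, by Lemma 4(1). An edge between the balls is an $\approx$-class traced along the new segment. The new partial injection is a restriction of the old one, so this edge was already present. Hence $\Gamma(U)$ gains no edges, and (W2) holds by Step 1.

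Treat the other segment in the same way. The resulting witness has diameter $\exp(O(\sqrt{n\log n}))$, and Step 2 completes the proof. ∎

### A.5 Lower Bounds

We use two entity classes $E,E'$ joined by two or three relationship classes, with all cardinalities ONE. No relational path can then backtrack. So the plain graph is the same for every perspective, apart from the location of the root. With two relationship classes, $T_B$ is a line whose classes have period four.

A test that contains two variables at distance $\ell$ has depth at least $\ell/2$.

**Proof of Theorem 3(a).** Put $k=d-1$. Define a finite graph $D$ with observed nodes $c_0,\dots,c_k,e_1,\dots,e_k$, latent nodes $\lambda_i,\mu_i$, and edges
$$c_{i-1}\leftarrow\lambda_i\to c_i\to e_i\quad(1\le i\le k),$$
$$e_i\leftarrow\mu_i\to e_{i+1},\qquad e_i\to e_{i+1}\quad(1\le i<k).$$
Let $D'$ have an additional latent parent $\nu$ of $c_k$ and $e_k$.

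On the line, place the nodes with index $i$ at coordinate $ih$, and place $\nu$ at $kh$. Give each node its own attribute. The resulting models have height $d$ and at most $4k+1$ attributes. Their plain graphs are disjoint unions of translates of $D$ and $D'$, so it is enough to compare these two finite graphs.

Given $c_1,\dots,c_k$, the nodes $c_0$ and $e_k$ are separated in $D$ and connected in $D'$. So the models are inequivalent.

If a test does not contain the sink $e_k$, then $\nu$ is absent from the graph in (M) or has degree one in it. The two answers therefore agree.

Suppose a test contains $e_k$ but not $c_0$. The $\mu_i$ and the $f_{e_i}$ form a connected set of unobserved vertices, adjacent to every observed node other than $c_0$. So the test is connected in both graphs.

Hence a distinguishing test contains both $c_0$ and $e_k$, which are $kh$ apart. ∎

**Proof of Theorem 3(b).** Index the $E$-positions of the line by $t\in\mathbb Z$. Consecutive ones are four hops apart. Place all attributes on $E$, with $X$ and $Y$ observed.

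A *$p$-gadget* has latent attributes $L_j$ and selection attributes $S_j$, for $j\in\mathbb Z/p$, and edges
$$L_j(t)\to S_j(t)\leftarrow L_{j+1}(t+1).$$
Its components are $p$ infinite open paths, which we call *threads*.

The model $M'$ has a single 1-gadget, with $L_0(t)\to X(t)$ and $L_0(t)\to Y(t)$. Every test is connected in $M'$.

The model $M$ has:

- one 1-gadget feeding $X$, and another feeding $Y$;
- a latent common parent of $X(t)$ and $Y(t)$ at each $t$;
- for each prime $p\le m$, a $p$-gadget with $L_0(t)\to X(t)$, and $L_j(t)\to Y(t)$ for all $j\neq0$.

Let $\Pi$ be the product of these primes. Two observed nodes share a thread or a latent parent, and so are connected in every test, unless they are $X(s)$ and $Y(t)$ with $t-s$ a nonzero multiple of $\Pi$. Such a pair is separated by the empty set, because all observed nodes are sinks.

So $M$ and $M'$ are inequivalent, and every distinguishing test has depth at least $2\Pi$. By the prime number theorem, $\Pi=e^{(1+o(1))m}$ and the number of attributes is $O(m^2/\log m)$. Take $m$ to be a sufficiently small constant times $\sqrt{n\log n}$. ∎

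**Proof of Theorem 3(c).** Use three relationship classes $R_0,R_1,R_2$. For an $E$-position $g$ and a bit $s$, let $gs$ be the $E$-position reached along $[E,R_s,E',R_2,E]$. Distinct binary words $w$ give distinct positions $gw$, at distance $4|w|$ from $g$. These steps and their reverses connect all $E$-positions.

Given a nondeterministic automaton $\mathcal A$ over $\{0,1\}$, define a model $M_{\mathcal A}$ with all attributes on $E$. It has observed attributes $X,Y$, a latent attribute $L_a$ for each state $a$, and one more latent attribute $\Lambda$. Its edges are:

- $X(g)\to L_a(g)$ for initial states $a$;
- $L_a(g)\to L_b(gs)$ for transitions from $a$ to $b$ on $s$;
- $L_b(g)\to Y(g)$ for accepting states $b$;
- $\Lambda(g)\rightleftarrows\Lambda(gs)$ and $\Lambda(g)\to Y(g)$.

No observed node lies on a directed cycle, so $d$- and $\sigma$-separation agree. The test $(X(g),Y(gw),\emptyset)$ is connected exactly when $\mathcal A$ accepts $w$.

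Let the shortest word rejected by $\mathcal A$ have length $\ell$, and let $\mathcal A'$ be the one-state automaton that accepts every word. The two models are inequivalent. We claim that they agree on all tests of depth less than $2\ell$.

Take an open walk for such a test in either model. A stretch between consecutive visits to $Y$-nodes has arrowheads at both ends. It can be replaced by a collider-free stretch through $\Lambda$-nodes, which exists in both models.

Any remaining stretch is a directed path from an endpoint $X(g)$ to a node $Y(gw)$. That node is an endpoint or a collider, so it belongs to the test. Hence $4|w|<4\ell$, both automata accept $w$, and such a directed path exists in both models. This proves the claim.

It remains to make $\ell$ exponential. A primitive polynomial of degree $m\ge2$ over $\mathbb F_2$ defines a linear recurrence whose windows of length $m$ cycle through all $2^m-1$ nonzero words. Fix one window $\alpha$ and its predecessor $\beta$.

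Let $\mathcal A$ accept a word if it does not begin with $\alpha$, does not end with $\beta$, or has $m+1$ consecutive letters that violate the recurrence. Each condition is checked nondeterministically with a counter up to $m+1$ and one bit, so $O(m)$ states suffice. The shortest rejected word has length $2^m+m-2$, and $M_{\mathcal A}$ has $O(m)$ attributes. ∎
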